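# How Short Can Universal Confidence Sets for Circular Means Be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A confidence set for the circular mean of i.i.d. data is universal if it keeps its level for all distributions and all sample sizes. We determine the smallest asymptotic expected length of rotation equivariant universal confidence sets at every regular distribution, i.e., one with a unique mean and positive variance perpendicular to it. Relative to the classical asymptotic interval, this length is the value of a bivariate Gaussian testing problem which depends on the distribution only through the Fisher efficiency of the circular sample mean. The ratio is 1 for von Mises distributions and strictly smaller for all others, down to about 0.85 at the 95% level. A single sequence of universal sets attains it at all regular symmetric distributions, whereas none attains it at all regular distributions. Coverage is guaranteed for every sample size; the results on length are asymptotic and pointwise in the distribution.

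## 1. Introduction

Directions and times of day are recorded as points on the unit circle $S^1\subset\mathbf C$, and are usually summarised by their circular mean; see [1] for background. Let $Z_1,\dots,Z_n$ be independent copies of a random variable $Z$ with distribution $P$ on $S^1$. Its *circular population mean* is $\mu=\mathbf EZ/|\mathbf EZ|$ if $\mathbf EZ\ne0$; otherwise every point of $S^1$ is a mean. The *circular sample mean* $\hat\mu_n$ is obtained likewise from $\bar Z_n=\frac1n\sum_kZ_k$. For $\mathbf EZ\neq0$ we write
$$\Theta=\operatorname{Arg}(\mu^{-1}Z),\qquad \rho=\mathbf E\cos\Theta=|\mathbf EZ|,\qquad \sigma^2=\mathbf E\sin^2\Theta,\qquad \tau=\sigma/\rho ,$$
noting that $\mathbf E\sin\Theta=0$. We call $P$ *regular* if $\rho,\sigma>0$, and *symmetric* if $\Theta$ and $-\Theta$ have the same distribution modulo $2\pi$.

Fix $\alpha\in(0,\frac12)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $q=\Phi^{-1}(1-\frac\alpha2)$. The classical *asymptotic confidence interval* $C_A$ extends to either side of $\hat\mu_n$ by the angle
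$$\delta_A=\frac{q}{n|\bar Z_n|}\Big(\sum_{k=1}^n\big(\operatorname{Im}(\hat\mu_n^{-1}Z_k)\big)^2\Big)^{1/2},$$
and $\sqrt n\,\delta_A\to q\tau$ a.s. for regular $P$. It comes with no guarantee for finite $n$. In contrast, a sequence of confidence sets $C_n$, jointly measurable in the data and the direction, is *universal* if $C_n$ contains all population means with probability at least $1-\alpha$ for every $P$ and $n$. It is *equivariant* if rotating the data rotates $C_n$ accordingly.

We measure size in two ways. The sequence has *cap* $c\le\infty$ if, for all regular $P$,
$$\limsup_{n\to\infty}\ \frac1{\delta_A}\sup_{\zeta\in C_n}|\operatorname{Arg}(\zeta^{-1}\hat\mu_n)|\le c\quad\text{a.s.},\tag{1}$$
so $c=\infty$ is no restriction. With $|C_n|$ denoting arc length measure, its *relative expected length* is
$$R_n(P)=\frac{\sqrt n\,\mathbf E|C_n|}{2q\tau}.\tag{2}$$

Hotz, Kelma and Wieditz [2] (Proposition 2) constructed equivariant universal sets with cap $\sqrt{-2\ln(\alpha/4)}/q$, about 1.51 for $\alpha=5\%$. How far can this be improved? The central limit theorem excludes caps below 1. For means of bounded real variables, finite-sample validity is compatible with the Gaussian width asymptotically [3,4]. This holds in particular for Gaffke's interval, whose validity was recently proved by Vlassis and Thomas; see [5]. One might thus expect that matching $C_A$ is all that can be achieved.

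We will show that, for expected length, this is true only at the von Mises distributions. For every $c\in(1,\infty]$ and regular $P$, the smallest limit of $R_n(P)$ among equivariant universal sequences with cap $c$ is a number $\kappa(e(P),c)$, where $e(P)$ is the efficiency of $\hat\mu_n$. It is less than 1 unless $P$ is von Mises, and one sequence attains it at all regular symmetric $P$ at once.

The underlying Gaussian phenomenon is due to Pratt [6,7]: expected length can be reduced at selected parameter values without losing coverage. Armstrong and Kolesár [8] transfer bounds of this kind to semiparametric models, and Proposition 2(i) below is of that type. Our Gaussian problem is a variant of one studied for regression by Kabaila and Giri [9] (Discussion 5.1, which refers to Tuck). Hoff and Yu [10] let an independent statistic divide the error between the two tails. We also borrow the pilot sample of adaptive estimation [11], and from [3] the idea of paying for a normal approximation with a vanishing part of $\alpha$. To our knowledge, the sharp bound under rotations, the resulting characterisation of the von Mises family, and the adaptive attainment by universal sets are new.

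Section 2 introduces $\kappa$. We prove the lower bounds in Section 3 and give the matching construction in Section 4. Examples and a discussion follow in Sections 5 and 6.

## 2. The Optimal Factor

For regular $P$, define
$$e(P)=\inf\{\operatorname{Var}f(\Theta):\ f\text{ a real trigonometric polynomial},\ \tau\,\mathbf Ef'(\Theta)=1\}.\tag{3}$$
Taking $f=\sin/\sigma$ shows that $0\le e(P)\le1$. By Huber's variational description of Fisher information [12], $e(P)=1/(\tau^2I)$, where $I\le\infty$ is the information about a rotation of $P$. Moreover, $e(P)=1$ exactly if $P$ is a *von Mises distribution*, i.e., if $\Theta$ has a density proportional to $\exp(\lambda\cos\theta)$ with $\lambda>0$ (Lemma A1).

Let $e\in[0,1]$, $r=\sqrt{1-e}$ and $c\in(1,\infty]$, and let $T,W$ be independent standard normal variables. Testing a direction that is $u$ standard errors away from $\mu$ will amount to observing $(T+u,\sqrt e\,W+ru)$. The first coordinate comes from the sample mean. The second comes from the shape of $P$, and a universal test has to tolerate an arbitrary bias in it.

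Accordingly, we call a measurable acceptance probability $a:\mathbf R^2\to[0,1]$ *feasible* if
$$a(t,w)=0\ \text{ for }|t|>cq,\qquad \mathbf E\,a(T,\sqrt e\,W+v)\ge1-\alpha\ \text{ for all }v\in\mathbf R.\tag{4}$$
We put
$$J_e(a)=\int\mathbf E\,a(T+u,\sqrt e\,W+ru)\,\mathrm du=\iint a(t,w)\,\phi(w-rt)\,\mathrm dt\,\mathrm dw,\tag{5}$$
where the second form follows by substituting $t=T+u$, since $\sqrt eW-rT$ is standard normal. Then we define
$$\kappa(e,c)=\frac1{2q}\inf\{J_e(a):a\text{ feasible}\}.$$

A simple feasible test uses only the sign of the second coordinate. For $q\le b\le cq$, let $h=h(b)$ solve $\Phi(h)-\Phi(-b)=1-\alpha$, and accept on
$$K_{b,h}=\big([-b,h]\times[0,\infty)\big)\cup\big([-h,b]\times(-\infty,0]\big).\tag{6}$$
Equation (5) gives $J_e=2\int_{-b}^h\Phi(rt)\,\mathrm dt$ for this test, so $\kappa(e,c)$ is at most
$$\bar\kappa(e,c)=\inf_{q<b<cq}\ \frac1q\int_{-b}^{h(b)}\Phi(rt)\,\mathrm dt.\tag{7}$$

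**Proposition 1.** *Let $c\in(1,\infty]$ and $e\in[0,1]$.*

(i) $\kappa(0,c)=\bar\kappa(0,c)=\frac1q\int_{-cq}^{h(cq)}\Phi(t)\,\mathrm dt$.

(ii) $\max\{\sqrt e,\kappa(0,c)\}\le\kappa(e,c)\le\bar\kappa(e,c)\le1$, *and the last inequality is strict for $e<1$. In particular, $\kappa(e,c)=1$ if and only if $e=1$.*

(iii) $\kappa(e,c)=\sqrt e+o(1-e)$ *as $e\uparrow1$.*

**Proof.** For (i), the constraints act separately on each function $a(\cdot,v)$. By the Neyman–Pearson lemma, every $a_0:\mathbf R\to[0,1]$ vanishing outside $[-cq,cq]$ with $\mathbf Ea_0(T)\ge1-\alpha$ satisfies
$$\mathbf Ea_0(T+u)\ge\Phi(h(cq)-|u|)-\Phi(-cq-|u|).\tag{8}$$
For $u\ne0$, equality holds for the section of $K_{cq,h(cq)}$ at height $u$. Integrating over $u$ gives the formula for $\kappa$, and letting $b\uparrow cq$ gives the one for $\bar\kappa$.

For (ii), let $a$ be feasible for $e$. Then $\tilde a(t,v)=\mathbf Ea(t,\sqrt eW+rv)$ is feasible for $0$ and $J_0(\tilde a)=J_e(a)$, whence $\kappa(e,c)\ge\kappa(0,c)$. For $e>0$, put $Y=\sqrt eT+rW$. As $Y$ and $\sqrt eW-rT$ are independent and standard normal, Equation (5) becomes
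$$J_e(a)=\sqrt e\ \mathbf E\big[a(T,\sqrt eW)/\phi(Y)\big].$$
Under the single constraint with $v=0$, this is minimised by accepting when $|Y|\le q$, so $J_e(a)\ge2q\sqrt e$. Finally, the integral in Equation (7) equals $q$ at $b=q$. Since $h'(q)=-1$, its derivative there is $\Phi(-rq)-\Phi(rq)$, which is negative for $r>0$.

For (iii), take a bounded measurable $f$ and accept when $t_-(w)\le t\le t_+(w)$, where $\Phi(t_\pm)=\Phi(\pm q)-r\phi(q)f$. This is feasible for small $r$, and $t_\pm=\pm q-rf\pm\frac q2r^2f^2+O(r^3)$ uniformly in $w$. Uniformly for bounded $t$,
$$\phi(w-rt)=\phi(w)\big(1+rtw+\tfrac12r^2t^2(w^2-1)\big)+O(r^3)\quad\text{in }L^1(\mathrm dw).$$
Hence $J_e=2q+qr^2\,\mathbf E[f(W)^2-2Wf(W)]+O(r^3)$. For truncations $f$ of the identity, the expectation approaches $-1$. Thus $\kappa\le1-r^2/2+o(r^2)$, which matches the lower bound $\sqrt e$. $\square$

## 3. Lower Bounds

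Let $(C_n)$ be universal with cap $c\in(1,\infty]$, and let $P$ be regular. We will move the mean to $\mu_\omega=\mu\exp(i\omega)$ along two curves of distributions.

The first consists of the *rotations* $P^\circ_\omega$, the distributions of $Z\exp(i\omega)$. If $e(P)>0$, Lemma A1 shows that this curve is differentiable in quadratic mean, with a score $s(\Theta)$ satisfying
$$\mathbf E[s(\Theta)\sin\Theta]=\rho,\qquad \tau^2\,\mathbf Es(\Theta)^2=1/e\tag{9}$$
for $e=e(P)$.

The second consists of *tilts* $\mathrm dP^*_\omega\propto\exp(\operatorname{Re}(\bar\vartheta_\omega z))\,\mathrm dP$. Here $\vartheta_0=0$ and $\vartheta'_\omega=i\mu\rho/\sigma^2$, the right-hand side being evaluated at $P^*_\omega$. It is smooth in $\vartheta$ near $0$, so the curve exists, and consists of regular distributions, for $\omega$ in an interval around $0$. Its score at each point is $s=(\rho/\sigma^2)\sin\Theta$, which satisfies Equation (9) with $e=1$. The argument of its mean has derivative $\mathbf E[s(\Theta)\sin\Theta]/\rho=1$, as required.

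Both curves are covered by the following local bound.

**Lemma 1.** *Let $(P_\omega)$ with $P_0=P$ be differentiable in quadratic mean at $0$, with a score satisfying Equation (9) for some $e\in(0,1]$. If $0$ is a Lebesgue density point of a measurable set $\Omega$, then*
$$\liminf_{n\to\infty}\ \sqrt n\int_\Omega\mathbf P_\omega(\mu\in C_n)\,\mathrm d\omega\ \ge\ 2q\tau\,\kappa(e,c).$$

**Proof.** Suppose first that $e<1$. By Equation (9), $\tau s=\sin/\sigma+(r/\sqrt e)\psi$, where $\psi(\Theta)$ is centred, has variance 1 and is uncorrelated with $\sin\Theta$. Put
$$T_n=\frac1{\sigma\sqrt n}\sum_k\sin\Theta_k,\qquad W_n=\frac1{\sqrt n}\sum_k\psi(\Theta_k).$$
Pass to a subsequence which realises the lower limit and along which $(\mathbf 1\{\mu\in C_n\},T_n,W_n)$ converges in distribution under $P$, say to $(\chi,T,W)$. Define $a$ by $a(T,\sqrt eW)=\mathbf E[\chi\mid T,W]$. Since $\sqrt n\operatorname{Arg}(\mu^{-1}\hat\mu_n)=\tau T_n+o_{\mathbf P}(1)$, Equation (1) allows us to take $a=0$ for $|t|>cq$.

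Consider distributions $P_{(n)}$ such that $\sqrt n(\sqrt{\mathrm dP_{(n)}}-\sqrt{\mathrm dP})\to\frac12(x\sin/\sigma+y\psi)\sqrt{\mathrm dP}$ in $L^2$. The log-likelihood ratio of the sample is then $xT_n+yW_n-\frac12(x^2+y^2)+o_{\mathbf P}(1)$ [13] (Lemma 25.14). Le Cam's third lemma [13] (Theorem 6.6) gives
$$\mathbf P_{(n)}(\mu\in C_n)\to\mathbf E\big[\chi\exp\big(xT+yW-\tfrac12(x^2+y^2)\big)\big]=\mathbf E\,a\big(T+x,\sqrt e(W+y)\big).\tag{10}$$

We apply this twice. First, truncate $\psi$ at $\pm n^{1/4}$ and subtract the $L^2$-projection of the result onto the span of $1$ and $\sin$, obtaining $\psi_n\to\psi$. For large $n$, $(1+y\psi_n/\sqrt n)P$ is a distribution whose circular mean is still $\mu$. Universality and Equation (10) with $x=0$ show that $a$ is feasible.

Secondly, $P_{(n)}=P_{\tau u/\sqrt n}$ corresponds to $(x,y)=(u,ru/\sqrt e)$. For each $M$, the expression in the lemma is at least
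$$\tau\int_{-M}^M\mathbf 1_\Omega\big(\tfrac{\tau u}{\sqrt n}\big)\,\mathbf P_{\tau u/\sqrt n}(\mu\in C_n)\,\mathrm du\ \longrightarrow\ \tau\int_{-M}^M\mathbf Ea(T+u,\sqrt eW+ru)\,\mathrm du .$$
Letting $M\to\infty$ yields $\tau J_e(a)\ge2q\tau\kappa(e,c)$.

If $e=1$, omit $W_n$. Then $a$ depends on $t$ alone, and is feasible by the coverage under $P$ itself. $\square$

**Proposition 2.** *Let $(C_n)$ be universal with cap $c\in(1,\infty]$, and let $P$ be regular.*

(i) $\liminf_nR_n(P)\ge\kappa(0,c)$.

(ii) *If $(C_n)$ is equivariant, then $\liminf_nR_n(P)\ge\kappa(e(P),c)$. Without equivariance, one still has $\limsup_nR_n(P^\circ_\omega)\ge\kappa(e(P),c)$ for almost every $\omega$.*

(iii) *$\limsup_nR_n(P^*_\omega)\ge1$ for almost every $\omega$ near $0$.*

**Proof.** For (i), fix $u$ and let $\zeta_n=\mu_{\tau u/\sqrt n}$, the mean of $P^*_{\tau u/\sqrt n}$. Apply the argument leading to Equation (10) to $(\mathbf 1\{\zeta_n\in C_n\},T_n)$. It shows that each limit point of $\mathbf P(\zeta_n\in C_n)$ has the form $\mathbf Ea_0(T-u)$, where $a_0$ vanishes outside $[-cq,cq]$ and, by the coverage under $P^*_{\tau u/\sqrt n}$, $\mathbf Ea_0(T)\ge1-\alpha$. By Fubini's theorem, $\mathbf E|C_n|=\int_{-\pi}^\pi\mathbf P(\mu_\omega\in C_n)\,\mathrm d\omega$. Thus (i) follows from Equation (8) and Fatou's lemma. This also settles (ii) when $e(P)=0$.

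In the remaining cases, let $(P_\omega)$ be the rotations with $e=e(P)>0$, or the tilts with $e=1$. Restrict $\omega$ to an interval of length at most $2\pi$ on which the corresponding values $\tau_\omega$ are bounded. For a measurable subset $\Omega$ of it,
$$\int_\Omega2q\tau_\omega R_n(P_\omega)\,\mathrm d\omega\ \ge\ \int_\Omega\Big(\sqrt n\int_\Omega\mathbf P_\omega(\mu_{\omega'}\in C_n)\,\mathrm d\omega\Big)\mathrm d\omega'.$$
Almost every $\omega'\in\Omega$ is a density point, so Lemma 1 at $P_{\omega'}$ and Fatou's lemma give
$$\liminf_n\int_\Omega\tau_\omega R_n(P_\omega)\,\mathrm d\omega\ge\kappa(e,c)\int_\Omega\tau_\omega\,\mathrm d\omega.$$
Under equivariance, $R_n$ is constant along rotations, proving the first claim of (ii). In general, the inequality forces each set $\{\omega:R_n(P_\omega)\le\kappa(e,c)-1/k\text{ for all }n\ge k\}$ to be null. Their union over $k$ is $\{\omega:\limsup_nR_n(P_\omega)<\kappa(e,c)\}$, which proves the other two claims. $\square$

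A tilt of a regular distribution that is not von Mises is again not von Mises. By (iii) and Proposition 1(ii), therefore, no sequence attains the bound in (ii) at all regular distributions.

## 4. Construction Attaining the Bound

Let $\mathcal M$ be either the class of all regular symmetric distributions, or the class of rotations of one given regular distribution $P_0$. Let $\mathcal G$ be the space of real trigonometric polynomials $g$ which are odd in the first case, and which satisfy $\mathbf Eg(\Theta)=0$ under $P_0$ in the second. We denote the distribution of $\Theta$ under $P$ by $Q$ and write $Qg=\mathbf Eg(\Theta)$.

In both cases $\sin\in\mathcal G$, and a regular $P$ lies in $\mathcal M$ exactly if $Qg=0$ for all $g\in\mathcal G$. For $P\in\mathcal M$, the infimum in Equation (3) may be restricted to $\mathcal G$, by passing to the odd part of $f$ or by centring $f$, respectively.

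We will use a small pilot sample to choose a test, and invert that test on the remaining data. A *candidate* is a triple $(g,K,\eta)$ in which

- $g$ is a rational linear combination of a fixed countable basis of $\mathcal G$;
- $K\subset\mathbf R^2$ is a non-empty finite union of closed axis-parallel rectangles with rational endpoints, possibly unbounded in the second coordinate;
- $\eta>0$ is rational.

Enumerate the candidates by $j=1,2,\dots$. With $D_j$ denoting the distance to $K_j$ in the maximum norm, put
$$a_j^-=(1-D_j/\eta_j)_+,\qquad a_j^+=\min\{1,(2-D_j/\eta_j)_+\},\qquad B_j=\max_{(y,w)\in K_j}|y|+2\eta_j.$$
These functions are Lipschitz, satisfy $a_j^-\le\mathbf 1\{D_j\le\eta_j\}\le a_j^+$, and vanish where $|y|>B_j$.

Let $G_{j,Q}$ be a centred Gaussian vector with the covariance matrix of $(\sin,g_j)$ under $Q$. The predicted coverage and length are
$$\Gamma_j(Q)=\inf_v\mathbf Ea_j^-\big(G_{j,Q}+(0,v)\big),\qquad L_j(Q)=\int\mathbf Ea_j^+\big(G_{j,Q}+x\,(Q\cos,Qg_j')\big)\,\mathrm dx.$$
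Where $Q\cos>0$, both depend continuously on that matrix, on $Q\cos$ and on $Qg_j'$. This follows from the Lipschitz property and, for $L_j$, from dominated convergence with Chebyshev's inequality in the first coordinate.

For an integer $d\ge1$, define a set $C_{n,d}$ as follows.

1. Let $m=\lceil n^{1/3}\rceil$, $N=n-m$ and $\tilde Z=\frac1m\sum_{k\le m}Z_k$. If $|\tilde Z|<1/d$, return $S^1$. Otherwise let $\tilde\mu=\tilde Z/|\tilde Z|$, and let $\tilde Q$ be the empirical distribution of $\operatorname{Arg}(\tilde\mu^{-1}Z_k)$, $k\le m$.

2. Call $j\le d$ *eligible* if it meets the three conditions below, and return $S^1$ if no $j$ does:
   - $\Gamma_j(\tilde Q)\ge1-\alpha+3/d$;
   - $c=\infty$ or $B_j\le cq\,(\tilde Q\sin^2)^{1/2}$;
   - $g_j=0$ or $\max_{l\le d}|\tilde Qg_l|\le1/d$.

3. Among the eligible $j$, select the first that minimises $L_j(\tilde Q)$, and return
$$\big\{\zeta:\ |\operatorname{Arg}(\zeta^{-1}\tilde\mu)|\le\tfrac\pi4,\ D_j(U_j(\zeta))\le\eta_j\big\},\qquad U_j(\zeta)=\frac1{\sqrt N}\sum_{k>m}(\sin,g_j)\big(\operatorname{Arg}(\zeta^{-1}Z_k)\big).$$

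Let $\mathcal P_d=\{P:|\mathbf EZ|\ge\frac1{2d}\}$. For $P\in\mathcal P_d$, we call the pilot sample *good* if $|\tilde Z-\mathbf EZ|\le\frac1{4d}$ and if replacing $Q$ by $\tilde Q$ changes each of
$$Q\sin^2,\quad Qg_j,\quad Qg_j',\quad\Gamma_j(Q),\quad L_j(Q)\qquad(j\le d)$$
by at most $1/d$. The angle between $\tilde\mu$ and $\mu$ is then at most $\pi/6$. By Lemma A2, there is an $n_d$, not depending on $P$, such that the following hold for all $n\ge n_d$ and $j\le d$.

(a) For $P\notin\mathcal P_d$, $\mathbf P(|\tilde Z|\ge1/d)\le n^{-2}$. For $P\in\mathcal P_d$, the pilot is good with probability at least $1-n^{-2}$.

(b) For $P\in\mathcal P_d$, $\mathbf Ea_j^-(U_j(\mu))\ge\Gamma_j(Q)-1/d$.

(c) For $P\in\mathcal P_d$ with $Qg_j=0$, $\sqrt n\int_{-\pi/2}^{\pi/2}\mathbf Ea_j^+\big(U_j(\mu\exp(-it))\big)\,\mathrm dt\le L_j(Q)+1/d$.

Choose these numbers strictly increasing, with $n_d^{-2}\le\min\{\alpha,1/d\}$. Set $C_n=C_{n,d}$ for $n_d\le n<n_{d+1}$, and $C_n=S^1$ for $n<n_1$.

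**Proposition 3.** *Let $c\in(1,\infty]$, and let $\mathcal M$ be one of the two classes above.*

(i) *The sequence $(C_n)$ is universal and equivariant, and has cap $c$.*

(ii) *$R_n(P)\to\kappa(e(P),c)$ for every $P\in\mathcal M$, and $\limsup_nR_n(P)\le1$ for every other regular $P$.*

(iii) *There is also a sequence of connected sets satisfying (i), with $\limsup_nR_n(P)\le\bar\kappa(e(P),c)$ for $P\in\mathcal M$ and $\limsup_nR_n(P)\le1$ for every other regular $P$.*

**Proof.** Equivariance is clear. To prove coverage, let $n_d\le n<n_{d+1}$. If $P\notin\mathcal P_d$, which includes the case $\mathbf EZ=0$, then $C_n=S^1$ with probability at least $1-\alpha$ by (a).

If $P\in\mathcal P_d$, condition on a good pilot. Either $C_n=S^1$, or the selected $j$ has $\Gamma_j(Q)\ge1-\alpha+2/d$. In the latter case, $\mu$ is missed with probability at most $\alpha-1/d$, by (b) and independence of the two subsamples. The total error is thus at most $n^{-2}+(\alpha-1/d)_+\le\alpha$.

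For (ii), fix a regular $P$ and $\varepsilon>0$. Put $\kappa^*=\kappa(e(P),c)$ if $P\in\mathcal M$, and $\kappa^*=1$ otherwise. Lemma A3 provides a candidate $j^*$, with $g_{j^*}=0$ if $P\notin\mathcal M$, such that
$$\Gamma_{j^*}(Q)>1-\alpha,\qquad B_{j^*}<cq\sigma,\qquad L_{j^*}(Q)<2q\tau(\kappa^*+\varepsilon).\tag{11}$$
For large $d$ and a good pilot, $|\tilde Z|\ge1/d$ and $j^*$ is eligible. The selected $j$ therefore has $L_j(Q)\le L_{j^*}(Q)+2/d$.

It also has $Qg_j=0$. This is automatic for $P\in\mathcal M$. Otherwise some $l\le d$ has $|Qg_l|>2/d$ once $d$ is large, and eligibility forces $g_j=0$. Now (a) and (c) give
$$\sqrt n\,\mathbf E|C_n|\le L_{j^*}(Q)+3/d+2\pi n^{-3/2}.$$
Hence $\limsup_nR_n(P)\le\kappa^*$.

As for the cap, let $c<\infty$. By the Borel–Cantelli lemma, the pilot is a.s. good for all large $n$. Step 3 is then reached, and every $\zeta\in C_n$ lies within $5\pi/12$ of $\mu$ and satisfies
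$$n|\bar Z_n|\,\big|\sin\operatorname{Arg}(\zeta^{-1}\hat\mu_n)\big|\le\sqrt NB_j+m\le cq\sqrt{n(\sigma^2+1/d)}+m.$$
Since $\bar Z_n\to\rho\mu$ a.s. and $m=o(\sqrt n)$, Equation (1) follows. This completes (i), and Proposition 2(ii) completes (ii).

For (iii), we make three changes. We admit only candidates with $K=K_{b,h}$ for some $0<h\le b$. We require eligible candidates to have $g_j=0$ or $\tilde Qg_j'\ge2/d$. Lastly, we return $S^1$ whenever the resulting set is disconnected. The proof of coverage is unaffected.

Suppose that $P\in\mathcal P_d$ and that the pilot is good, so that the selected $j$ has $g_j=0$ or $Qg_j'\ge1/d$. Apply Hoeffding's inequality [14] to the averages of $\cos\Theta_k$, $\sin\Theta_k$ and $g_j'(\Theta_k)$ over $k>m$. As $g_j''$ is bounded, there is a $t_d>0$ such that, except with probability exponentially small in $N$ uniformly in $P$,

- both coordinates of $t\mapsto U_j(\mu\exp(-it))$ are non-decreasing on $[-t_d,t_d]$, and
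- the first coordinate exceeds $B_j$ in modulus for $t_d\le|t|\le\pi/2$.

The set $\{D_j\le\eta_j\}$ contains every point lying coordinatewise between two coordinatewise ordered points of it. So step 3 returns a connected set on this event. After increasing $n_d$, the exceptional probability is at most $n^{-2}$. The preceding arguments for length and cap then apply, using the second part of Lemma A3. $\square$

## 5. Examples

Let $\alpha=5\%$. Every regular distribution without a density has $e=0$; this includes both distributions simulated in [2]. Proposition 1(i) gives
$$\kappa(0,\infty)\approx0.850,\qquad\kappa(0,1.51)\approx0.857,\qquad\kappa(0,1.1)\approx0.932.$$
The first value is Pratt's constant. Thus the cap of [2] leaves almost the whole gain available, and a much tighter cap still leaves nearly half of it.

For the wrapped Cauchy distribution, $\sigma^2=(1-\rho^2)/2$ and $I=2\rho^2/(1-\rho^2)^2$, so $e=1-\rho^2$. Table 1 lists the resulting bounds. Its distributions are all symmetric, so a single sequence of connected sets achieves all the upper bounds.

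**Table 1.** Bounds on $\kappa(e,1.51)$ from Proposition 1(ii) for $1-\alpha=95\%$, rounded outwards.

| Distribution | $e$ | Lower bound | Upper bound |
|:--|:-:|:-:|:-:|
| von Mises | 1 | 1 | 1 |
| wrapped Cauchy, $\rho=0.5$ | 0.75 | 0.86 | 0.94 |
| wrapped Cauchy, $\rho=0.8$ | 0.36 | 0.85 | 0.88 |
| equal masses at $\pm10^\circ$ | 0 | 0.85 | 0.86 |

## 6. Discussion

At regular distributions, the almost sure factor of [2] can be replaced by any $c>1$, and by no $c<1$. For each $c>1$, the best asymptotic factor for the expected length of equivariant sets is $\kappa(e(P),c)$. As $e\uparrow1$, it agrees to first order with $\sqrt e$, the factor of the efficient interval for a known shape.

The question owes its form to the circle. On the real line, no useful universal interval for the mean exists [15], while a bounded interval has no translations. The circle offers both boundedness and rotations, and it is through the rotations that Fisher information enters a distribution-free problem.

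The gain is a form of superefficiency: by Proposition 2(iii), it is available only on a null set along each curve of tilts. The construction shows that the bound is sharp and is not proposed for practical sample sizes, as we have not evaluated the $n_d$. For $0<e<1$, we have no closed form for $\kappa$, and we do not know whether connected sets attain it.

## Appendix A. Proofs of Auxiliary Results

**Lemma A1.** *Let $P$ be regular with $e=e(P)>0$. Then $Q$ has an absolutely continuous density $p$, and the rotations of $P$ are differentiable in quadratic mean, with a score $s=-p'/p$ satisfying Equation (9). A regular $P$ has $e(P)=1$ if and only if it is von Mises.*

**Proof.** By Equation (3), $1/e$ is the best constant in $(\tau Qf')^2\le\operatorname{Var}f(\Theta)/e$. Trigonometric polynomials are dense in $L^2(Q)$, so there is a centred $s\in L^2(Q)$ with $Qf'=Q(sf)$ for all of them, and $\tau^2Qs^2=1/e$. Taking $f=\sin$ completes Equation (9).

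The distributional derivative of $Q$ is thus the finite measure $-sQ$. Hence $Q$ has a density $p$, and then $p$ is absolutely continuous with $p'=-sp$. As $\varepsilon\downarrow0$, the derivative of $\sqrt{p+\varepsilon}$ tends to $-s\sqrt p/2$ in $L^2$. So $\sqrt p$ has this $L^2$-derivative, which is the asserted differentiability.

If $e=1$, Equation (9) gives equality in the Cauchy–Schwarz inequality. Therefore $s=(\rho/\sigma^2)\sin$, and $p$ is von Mises. Conversely, if $p\propto\exp(\lambda\cos)$, then $Qf'=\lambda Q(f\sin)$. This yields $\rho=\lambda\sigma^2$ and $(\tau Qf')^2\le\operatorname{Var}f(\Theta)$, so $e=1$. $\square$

**Lemma A2.** *For each $d$, statements (a)–(c) of Section 4 hold for all sufficiently large $n$, uniformly in $P$.*

**Proof.** The quantities defining a good pilot are continuous functions of finitely many moments $\mathbf EZ^k$. They are uniformly continuous on the compact set of moment vectors with $|\mathbf EZ|\ge\frac1{4d}$. Hoeffding's inequality therefore bounds both exceptional probabilities in (a) by $O(\exp(-\gamma_dn^{1/3}))$ for some $\gamma_d>0$.

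Next, let $S_N$ be a centred sum of $N$ i.i.d. bounded random vectors, divided by $\sqrt N$, and let $G$ be centred Gaussian with the same covariance matrix. For a bounded Lipschitz function $a$,
$$\sup_z|\mathbf Ea(S_N+z)-\mathbf Ea(G+z)|=O(N^{-1/6}),\tag{A1}$$
with a constant depending only on $a$ and the bound on the vectors. Indeed, smoothing $a$ at scale $\epsilon$ costs $O(\epsilon)$, after which Lindeberg's replacement argument costs $O(\epsilon^{-2}N^{-1/2})$. The covariance matrix may be singular. As $U_j(\mu)$ has mean $(0,\sqrt NQg_j)$, this proves (b).

For (c), substitute $t=x/\sqrt N$. Since $Qg_j=0$, the mean of $U_j(\mu\exp(-it))$ is $x(\rho,Qg_j')+O(x^2/\sqrt N)$. Its covariance matrix differs from that of $G_{j,Q}$ by $O(|x|/\sqrt N)$. By Equation (A1), the integrand converges to that of $L_j(Q)$, uniformly in $P$ and in $|x|\le M$.

For $M<|x|\le\pi\sqrt N/2$, the first coordinate has variance at most 1 and a mean of modulus at least $|x|/(\pi d)$. For large $M$, the integrand there is at most $(|x|/(\pi d)-B_j)^{-2}$, whose integral vanishes as $M\to\infty$. Finally, $n/N\to1$ and $L_j$ is bounded on $\mathcal P_d$. $\square$

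**Lemma A3.** *For every regular $P$ and $\varepsilon>0$, there is a candidate satisfying Equation (11). It has $g=0$ if $P\notin\mathcal M$ or $e(P)=1$, and $Qg'>0$ otherwise. If $\kappa$ is replaced by $\bar\kappa$ in $\kappa^*$, one may moreover take $K=K_{b,h}$ with $0<h\le b$.*

**Proof.** If $P\notin\mathcal M$ or $e(P)=1$, take $g=0$, the strip $K=K_{b,b}$ with $b$ slightly above $q\sigma$, and a small $\eta$. Then $\Gamma>1-\alpha$ and $L\le2B/\rho$, which suffices. So let $P\in\mathcal M$ and $e=e(P)<1$.

*Choice of $K$ and $\eta$.* We first find a finite union $K_0$ of closed rectangles, contained in a strip $|t|\le b<cq$, such that
$$\inf_v\mathbf P\big((T,\sqrt eW+v)\in K_0\big)>1-\alpha,\qquad J_e(\mathbf 1_{K_0})<2q(\kappa^*+\varepsilon).\tag{A2}$$
For $\bar\kappa$, and hence also for $e=0$, take a nearly optimal $b$ in Equation (7) and increase $h(b)$ slightly.

For $\kappa$ with $e>0$, start from a nearly optimal feasible $a$ and modify it in four steps.

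1. Mix $a$, with a small weight, with the indicator of a strip $|t|\le b_1$, where $q<b_1<cq$. The coverage in Equation (4) then exceeds $1-\alpha$ by a margin independent of $v$.
2. Set $a=0$ for $|t|>b$, where $b<cq$ is finite and $\mathbf P(b<|T|\le cq)$ is less than that margin.
3. Set $a=1$ on $\{|t|\le b,\ |w|\ge M\}$. By Equation (5), this costs arbitrarily little for large $M$.
4. Divide $[-b,b]\times[-M,M]$ into small rectangular cells. In each cell, replace $a$ by the indicator of a closed subrectangle with the same integral.

The function $\phi(w-rt)$ and the densities of $(T,\sqrt eW+v)$, $v\in\mathbf R$, have a common Lipschitz constant. The last step therefore changes $J_e$ and all coverage probabilities by uniformly small amounts. This proves Equation (A2).

After slightly enlarging the rectangles, $K=\{(\sigma t,w):(t,w)\in K_0\}$ has rational endpoints. For sets of the form (6), it suffices to increase $b$ and $h$, so this form is kept. Since $a^+\downarrow\mathbf 1_K$ as $\eta\downarrow0$, we can fix $\eta$ such that $B<cq\sigma$ and $J_e(a^+(\sigma\,\cdot,\cdot))<2q(\kappa^*+\varepsilon)$.

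*Choice of $g$.* Both $\Gamma$ and $L$ depend on $g$ only through
$$\big(\operatorname{Cov}_Q(g,\sin),\ \operatorname{Var}_Qg,\ \tau Qg'\big),$$
and do so continuously. At the value $(0,e,r)$, Equation (A2) gives $\Gamma>1-\alpha$, and the substitution $x=\tau u$ gives $L=\tau J_e(a^+(\sigma\,\cdot,\cdot))$. It remains to approach this value within $\mathcal G$.

Let $f_k\in\mathcal G$ be a minimising sequence in Equation (3), and put $f_0=\sin/\sigma$. For each real $\lambda$, the function $f_k+\lambda(f_0-f_k)$ meets the constraint there, so its variance is at least $e$. This forces $\operatorname{Cov}_Q(f_k,f_0-f_k)\to0$, i.e., $\operatorname{Cov}_Q(f_k,f_0)\to e$. Hence $g=(f_k-ef_0)/r$ satisfies
$$\operatorname{Cov}_Q(g,\sin)\to0,\qquad\operatorname{Var}_Qg\to\frac{e-e^2}{r^2}=e,\qquad\tau Qg'=r>0 .$$
Taking $k$ large and approximating the coefficients by rationals finishes the proof. $\square$

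## References

1. Mardia, K.V.; Jupp, P.E. *Directional Statistics*; Wiley: Chichester, UK, 2000.
2. Hotz, T.; Kelma, F.; Wieditz, J. Non-asymptotic confidence sets for circular means. *Entropy* **2016**, *18*, 375.
3. Romano, J.P.; Wolf, M. Finite sample nonparametric inference and large sample efficiency. *Ann. Stat.* **2000**, *28*, 756–778.
4. Austern, M.; Mackey, L. Efficient concentration with Gaussian approximation. arXiv:2208.09922, 2022.
5. Ming, J.; Ramdas, A.; Shen, Y.; Wang, R.; Waudby-Smith, I. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.
6. Pratt, J.W. Length of confidence intervals. *J. Am. Stat. Assoc.* **1961**, *56*, 549–567.
7. Pratt, J.W. Shorter confidence intervals for the mean of a normal distribution with known variance. *Ann. Math. Stat.* **1963**, *34*, 574–586.
8. Armstrong, T.B.; Kolesár, M. Sensitivity analysis using approximate moment condition models. *Quant. Econ.* **2021**, *12*, 77–108.
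9. Kabaila, P.; Giri, K. Confidence intervals in regression utilizing prior information. *J. Stat. Plan. Inference* **2009**, *139*, 3419–3429.
10. Hoff, P.; Yu, C. Exact adaptive confidence intervals for linear regression coefficients. *Electron. J. Stat.* **2019**, *13*, 94–119.
11. Bickel, P.J. On adaptive estimation. *Ann. Stat.* **1982**, *10*, 647–671.
12. Huber, P.J. Robust estimation of a location parameter. *Ann. Math. Stat.* **1964**, *35*, 73–101.
13. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
14. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
15. Bahadur, R.R.; Savage, L.J. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Stat.* **1956**, *27*, 1115–1122.
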